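\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Selective Lagrangian Iteration for Optimal Lotteries,\\ with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, K\"ubler, Yang and Zhou compute optimal lotteries in non-convex economies by repeatedly maximizing a deterministic Lagrangian. With $N$ actions, $m$ aggregate constraints and $\ell$ incentive constraints per action, they guarantee accuracy $\epsilon$ after roughly $(m+\ell)/\epsilon^2$ maximizations, provided Lagrange multipliers exist. Assuming only feasibility, we show that
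\[
O\Big((m+1)\log\big(1+\tfrac{1}{\epsilon\sqrt{m+1}}\big)+N\ell\log\big(1+\tfrac{1}{N\epsilon\sqrt{\ell}}\big)\Big)
\]
maximizations suffice. For $\epsilon\le 1/(400\sqrt{m+\ell})$, no algorithm, even a randomized one, improves on this by more than a constant factor. Moreover, the maximizations need not range over all actions. Solving for one selected action at a time adds only $O(N(m+1)\log(1/\epsilon))$ to the count, instead of multiplying it by $N$. In a moral hazard problem with accuracy $1/N$, the number of single-action problems falls to $O(N^{3/2})$. It is $N^4$ for the original iteration and $N^2$ for the best general method we know.
\end{abstract}

\section{Introduction}

Incentive constraints make many planning problems non-convex, and a planner who faces them can often gain by randomizing \citep{myerson,pt}. The optimal lottery solves a linear program, but that program has a variable for every deterministic contract. \citet{skyz} avoid writing it down. They maximize the Lagrangian of the deterministic problem, adjust the multipliers by a subgradient step, and take a weighted average of the maximizers. Their Theorem~2.5 shows that this average is eventually $\epsilon$-optimal if Lagrange multipliers exist. Their Proposition~2.1 bounds the number of iterations by a multiple of $((m+\ell)/\epsilon^2)^{1/(1-\rho)}$. Here $\rho\in(0,1)$ is a step size parameter, and the multiple depends on $\rho$ and on the size of the multipliers along the run.

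The Lagrangian maximization is the only non-convex step of this method. It is carried out by solving one contract problem for each of the $N$ actions. In this paper we ask how many maximizations are needed, and how many of the $N$ contract problems have to be solved each time.

We propose an iteration that selects the actions on which the Lagrangian is maximized, and we prove three results about it. First, the incentive constraints account for
\[
H=N\ell\log\Big(1+\frac{1}{N\epsilon\sqrt\ell}\Big)\le\frac{\sqrt\ell}{\epsilon}
\]
iterations, up to a constant, and the aggregate constraints and the objective account for $O((m+1)\log(1/\epsilon))$. No constraint qualification or multiplier is needed. Second, if every iteration solves the contract problem of just one action, only the latter term is multiplied by $N$. The term $H$ does not change. Both statements are cases of Theorem~\ref{thm:main}. Third, Theorem~\ref{thm:lower} gives lower bounds. They match our bound for maximizations over all actions in all four parameters $m,\ell,N,\epsilon$, for $\epsilon\le1/(400\sqrt{m+\ell})$. In the same range they match our bound for single actions whenever $H$ is its larger term.

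\paragraph{Related Literature.}
Averaging Lagrangian maximizers along a subgradient path is a classical way to recover primal solutions \citep{lps,no}. Several general methods already improve on it. Multiplicative weights \citep{fs} need $O(\epsilon^{-2}\log(2+m+N\ell))$ maximizations, and \citet{ky} prove lower bounds of this form at low accuracy. Cutting plane methods with accuracy certificates \citep{nor} need about $m+N\ell$ maximizations, up to logarithms.

Two recent lines of work are closest to ours. \citet{bgmm} show that a Euclidean-Lipschitz convex function can be minimized over an $\ell_1$ ball with error $1/n$ after $n$ steps, up to logarithms; see also \citet{mg} and \citet{loginov}. For the normalized dual of the lottery problem this means about $\sqrt{m+\ell}/\epsilon$ maximizations over all actions. The discovery that this geometry permits the exponent one is theirs. \citet{dong} minimize a linear function over convex blocks tied by linear equations. They choose adaptively which block to query, and their query count is nearly linear in the sum of the block dimensions. Here this means about $N(m+\ell)$ single-action problems. We take from them the principle that either answer to a block query should yield progress. Our selection rule works with $m+2$ numbers per action, however large $\ell$ is, and this is what allows us to go below $N\ell$.

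Our other tools also have precedents. The geometric step is that of the method of inscribed ellipsoids \citep{tke,kh}, to which we add a linear cost. Primal and dual unknowns are localized together, as in \citet{nor} and \citet{hwp}, and the unknown optimal value is handled as in self-dual embeddings \citep{ytm}. The final weights solve the restricted master problem of \citet{dw}, whose decomposition \citet{prescott} applied to moral hazard. The lower bound builds on the nested intervals of \citet{ny} and the string guessing argument of \citet{bgp}.

\paragraph{Roadmap.}
Section~\ref{sec:method} contains the problem, the algorithm and the convergence theorem. Section~\ref{sec:perf} gives the lower bounds and a comparison with other methods. Section~\ref{sec:app} specializes the results to moral hazard and taxation, and Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app}.

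\section{Selective Lagrangian Iteration}\label{sec:method}

\subsection{General Setup}

We use the model of \citet{skyz}. The set of actions is $A=\{1,\dots,N\}$, and consumption lies in a compact box $C$ with nonempty interior. A pair $(a,c)$ is called a contract. The functions $f:A\times C\to\R$, $g:A\times C\to\R^m$ and $h:A\times C\to\R^\ell$ are continuous. The planner chooses a probability measure $x$ on $A\times C$ to solve
\begin{equation}\label{eq:lot}
v^*=\max_x\int f\,dx\quad\text{s.t.}\quad \int g\,dx\le0,\qquad \int_C h(a,c)\,x(a,dc)\le0\quad(a\in A).
\end{equation}
Our only further assumption is that \eqref{eq:lot} is feasible. An optimal lottery $x^*$ then exists by weak* compactness. After dividing all functions by a common bound and adding $2$ to $f$, we have
\begin{equation}\label{eq:norm}
1\le f\le3,\qquad |g_i|\le1,\qquad |h_j|\le1 .
\end{equation}
Accuracies are measured in these units.

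Logarithms are natural. We write $\one$ for a vector of ones, $y^+$ and $y^-$ for the positive and negative parts of $y$, and $\circ$ for the entrywise product. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants only.

\begin{definition}\label{def:opt}
A lottery $x$ is \emph{$(\epsilon,\delta)$-optimal} if
\[
\int f\,dx\ge v^*-\epsilon,\qquad \int g\,dx\le\epsilon\one,\qquad \int_C h(a,c)\,x(a,dc)\le\delta\one\quad(a\in A).
\]
It is \emph{$\epsilon$-optimal} if this holds with $\delta=\epsilon$. It is \emph{conditionally $\epsilon$-optimal} if it holds with $\epsilon\,x(a,C)$ in place of $\delta$.
\end{definition}

The notion of $\epsilon$-optimality is that of Definition~2.4 in \citet{skyz}. It says little about actions that are rarely recommended. The conditional notion is stronger, since it bounds the violation after every recommendation.

For $\lambda\in\R^m_+$ and $\gamma=(\gamma_a)_{a\in A}\in\R_+^{N\ell}$, the deterministic Lagrangian is
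\[
\cL(a,c;\lambda,\gamma)=f(a,c)-\ip{\lambda}{g(a,c)}-\ip{\gamma_a}{h(a,c)} .
\]
A \emph{call} specifies $(\lambda,\gamma)\ge0$ and a nonempty set $A'\subseteq A$. It returns a maximizer of $\cL$ on $A'\times C$, together with the values of $f,g,h$ there. The call is \emph{full} if $A'=A$ and \emph{single-action} if $|A'|=1$. Each iteration of \citet{skyz} makes one full call, computed from $N$ single-action calls.

\subsection{An Inscribed Ellipsoid Approach}

The algorithm records what it has learned as a finite set $Z\subset\R^D\setminus\{0\}$ of \emph{cuts}. A cut $z$ stands for the inequality $\ip zy\ge0$. Splitting $y=u-u'$ gives the cone
\[
P(Z)=\{(u,u')\in\R^{2D}_+:\ \ip{z}{u-u'}\ge0\ \text{ for all }z\in Z\}.
\]
Let $\mathbb B$ be the Euclidean unit ball of $\R^{2D}$. For an ellipsoid $E=e+Q\mathbb B$ with midpoint $e$ and symmetric positive definite $Q$, put
\[
F(E)=\ip{\one}{e}-\log\det Q-2D,\qquad \Psi(Z)=\inf_{E\subseteq P(Z)}F(E).
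\]
If $P(Z)$ has empty interior, then $\Psi(Z)=+\infty$.

\begin{definition}
A \emph{center} of $Z$ is a vector $y=u-u'$, where $(u,u')$ is the midpoint of an ellipsoid $E\subseteq P(Z)$ with $F(E)\le\Psi(Z)+1/60$.
\end{definition}

The ellipsoid lies in the halfspace $\ip q\cdot\ge0$ exactly when $\|Qq\|_2\le\ip qe$. Finding a center therefore means solving an explicit convex program in $(e,Q)$ to a fixed accuracy. Every center satisfies $\ip zy>0$ for all $z\in Z$.

\begin{lemma}\label{lem:pot}
The function $\Psi$ has the following properties.
\begin{enumerate}
\item[(a)] $\Psi(Z)\ge0$. In particular, a center exists whenever $P(Z)$ has an interior point.
\item[(b)] If $y$ is a center of $Z$, $z\ne0$ and $\ip zy\le0$, then $\Psi(Z\cup\{z\})\ge\Psi(Z)+1/20$.
\item[(c)] If $y\in\R^D$ and $\sigma\in(0,1]^D$ satisfy $\ip zy\ge\sqrt2\,\|\sigma\circ z\|_2$ for all $z\in Z$, then
\[
\Psi(Z)\le\|y\|_1+2\sum_{j=1}^D\log(1/\sigma_j).
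\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pot}.
\end{proof}

\subsection{The Selective Iteration Algorithm}

Fix a partition of $A$ into nonempty \emph{cells} $A_1,\dots,A_B$. Each iteration makes one call on one cell. Thus $B=1$ gives full calls and $B=N$ gives single-action calls. Given $\epsilon$ and $\delta$, put
\[
\eta=\epsilon/40,\qquad s=\epsilon/\delta,\qquad \kappa=B(m+2),\qquad r(a,c)=\big(-f(a,c),\,1,\,g(a,c)\big)\in\R^{m+2}.
\]
The state of the algorithm is a vector
\[
y=(\alpha,\theta,\xi,\zeta,w)\in\R\times\R\times\R^m\times(\R^{\ell})^N\times(\R^{m+2})^B=\R^D ,
\]
and we write $\bar w=B^{-1}\sum_b w_b$. The first four components encode a target value $v$ and the multipliers. The component $w_b$ is a scaled guess of $\int_{A_b\times C}r\,dx^*$, which is what cell $b$ contributes to the optimal lottery. For $p=(1,v,\lambda)$ we have
\begin{equation}\label{eq:id}
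\ip{p}{r(a,c)}+\ip{\gamma_a}{h(a,c)}=v-\cL(a,c;\lambda,\gamma).
\end{equation}
A small value of $\ip p{w_b}$ thus suggests that cell $b$ can reach the target, and Algorithm~\ref{alg} calls the cell where this value is smallest. A superscript $k$ on $f,g,h,r$ denotes evaluation at $(a^k,c^k)$.

\begin{algorithm}[ht!]
\caption{Selective Lagrangian Iteration}\label{alg}
The input is the partition, the accuracies $\epsilon,\delta$ and an integer $n$. Let $Z_0$ consist of the two unit vectors that stand for $\alpha\ge0$ and $\theta\ge0$.

\medskip
\textbf{For} $k=1,\dots,n$, as long as $P(Z_{k-1})$ has an interior point:

\medskip
\textbf{Step 1. Set the multipliers and select a cell.} Take a center $y^k$ of $Z_{k-1}$ and put
\[
v^k=\frac{\theta^k}{\alpha^k},\quad \lambda^k=\frac{(\xi^k)^+}{\alpha^k},\quad \gamma^k=\frac{s\,(\zeta^k)^+}{\alpha^k},\quad p^k=(1,v^k,\lambda^k).
\]
Choose $b_k\in\arg\min_b\ip{p^k}{w^k_b}$.

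\medskip
\textbf{Step 2. Maximize on that cell.} Find $(a^k,c^k)$ maximizing $\cL(\cdot;\lambda^k,\gamma^k)$ on $A_{b_k}\times C$. An additive error of $\eta$ is allowed.

\medskip
\textbf{Step 3. Add a cut.} If $\cL(a^k,c^k;\lambda^k,\gamma^k)\ge v^k-2\eta\|p^k\|_1$, define $\hat z^k$ by
\[
\ip{\hat z^k}{y}=\ip{(\alpha,\theta,\xi)}{r^k-2\eta\one}+s\ip{\zeta_{a^k}}{h^k}.
\]
The \emph{contract cut} $z^k$ equals $\hat z^k$, except that $z_j^k=0$ when both $\hat z^k_j<0$ and $y^k_j<0$.

Otherwise define the \emph{cell cut} $z^k$ by
\[
\ip{z^k}{y}=\kappa\ip{p^k}{w_{b_k}-\bar w}+v^k\alpha-\theta .
\]
In both cases put $Z_k=Z_{k-1}\cup\{z^k\}$.

\textbf{End}

\medskip
\textbf{Step 4. Compute the weights.} Return $\sum_k\pi_k\delta_{(a^k,c^k)}$, where the probability vector $\pi$ maximizes $\sum_k\pi_kf^k$ subject to
\[
\sum_k\pi_kg^k\le\epsilon\one,\qquad \sum_{k:\,a^k=a}\pi_kh^k\le\delta\one\quad(a\in A).
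\]
\end{algorithm}

If the selected cell reaches the target, the contract found there corrects the multipliers. If it falls short, the failure corrects the guess $w$ or the target. The cell cut does not involve $\gamma^k$ or $\zeta$. They can be left out because $x^*$ satisfies the $h$-constraints on each cell separately.

\subsection{Theoretical Properties of the Algorithm}

Define
\begin{equation}\label{eq:GHS}
\begin{gathered}
G=(m+1)\log\Big(1+\frac1{\epsilon\sqrt{m+1}}\Big),\qquad H=N\ell\log\Big(1+\frac1{N\delta\sqrt\ell}\Big),\\
S=(B-1)(m+1)\log\Big(1+\frac1\epsilon\Big),
\end{gathered}
\end{equation}
with $H=0$ when $\ell=0$. These are the costs of the $g$-constraints, of the $h$-constraints and of selecting among cells.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:lot} is feasible and satisfies \eqref{eq:norm}. Let $0<\epsilon\le1/2$ and $\delta>0$. For every partition of $A$ into $B$ cells and every
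\[
n\ge4000\,(G+H+S),
\]
the linear program in Step~4 is feasible, and Algorithm~\ref{alg} returns an $(\epsilon,\delta)$-optimal lottery.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a given economy and $\delta=\epsilon$, the bound grows like $\log(1/\epsilon)$. With full calls it is also $O((m+1)\log(1/\epsilon)+\sqrt\ell/\epsilon)$, uniformly in the number of actions. The term $H$ does not depend on the partition.

Since small values of $\delta$ are cheap, the theorem also gives stronger forms of feasibility.

\begin{corollary}\label{cor:cond}
Under the assumptions of Theorem~\ref{thm:main}, let $J=B(m+1)+N\ell$.
\begin{enumerate}
\item[(a)] A conditionally $\epsilon$-optimal lottery can be found with $O(J\log(1/\epsilon))$ calls on cells.
\item[(b)] Suppose that, for a known $\varsigma\in(0,1]$, some lottery $x^\circ$ satisfies $\int g\,dx^\circ\le-\varsigma\one$ and $\int_Ch(a,c)\,x^\circ(a,dc)\le-\varsigma\,x^\circ(a,C)\one$ for all $a$. Then an exactly feasible lottery of value at least $v^*-\epsilon$ can be found with $O(J\log(1/(\varsigma\epsilon)))$ calls on cells.
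\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cond}.
\end{proof}

\section{Computational Performance}\label{sec:perf}

In this section $\delta=\epsilon$ and $m+\ell\ge1$.

\subsection{Lower Bounds}

A \emph{Lagrangian algorithm with $n$ calls} knows $A,C,m,\ell$ and $\epsilon$, and learns about $f,g,h$ only through at most $n$ calls. It may choose the multipliers and the set $A'$ adaptively and at random. Its other computations are unrestricted, and its output may use contracts that no call has returned. Each call is answered with the lexicographically first exact maximizer. The algorithm \emph{finds} a lottery of a given kind if it returns one with probability at least $1/2$ on every feasible problem satisfying \eqref{eq:norm}.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/(400\sqrt{m+\ell})$, and suppose that a Lagrangian algorithm with $n$ calls finds an $\epsilon$-optimal lottery.
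\begin{enumerate}
\item[(a)] Then $n\gtrsim G+H$.
\item[(b)] If all its calls are single-action, then also $n\ge N/4$.
\item[(c)] If it finds a conditionally $\epsilon$-optimal lottery and $\ell\ge1$, then $n\gtrsim N\ell\log(1/(\epsilon\sqrt\ell))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The problems used in the proof have Lagrange multipliers with entries at most one, so they satisfy the hypotheses of \citet{skyz}. They also have a deterministic optimum. The difficulty lies in telling the one good action from many nearly good ones, and not in the size of the optimal lottery.

Let $n_{\rm full}$ and $n_{\rm one}$ be the least numbers of full and of single-action calls with which an $\epsilon$-optimal lottery can be found.

\begin{corollary}\label{cor:tight}
For $0<\epsilon\le1/(400\sqrt{m+\ell})$,
\[
n_{\rm full}\asymp G+H,\qquad N+G+H\ \lesssim\ n_{\rm one}\ \lesssim\ N(m+1)\log(1/\epsilon)+H .
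\]
In particular, $n_{\rm one}\asymp n_{\rm full}\asymp H$ whenever $H\ge N(m+1)\log(1/\epsilon)$.

For $\epsilon\le1/(400(m+\ell))$, the least number of full calls that find a conditionally $\epsilon$-optimal lottery is of order $(m+N\ell)\log(1/\epsilon)$. If $m\le\ell$, the same holds for single-action calls.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

When the incentive constraints dominate, a maximization over all $N$ actions is therefore worth no more, in the worst case, than a constant number of maximizations over one well chosen action.

\subsection{Comparison to Existing Methods}

Table~\ref{tab} compares the guarantees. Rows two to five are our translations of general results to problem \eqref{eq:lot}, with any additional hypotheses granted. The last column shows a polynomial gain in single-action calls. There can also be one in full calls. For $m=1/\epsilon$, $\ell=1$ and $N\ge\epsilon^{-2}$, the best earlier entry is $\epsilon^{-3/2}$, while $G+H\asymp\epsilon^{-1}\log(1/\epsilon)$.

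\begin{table}[ht!]
\centering\footnotesize
\begin{tabular}{lccc}
\toprule
Method & Full calls & Single-action calls & Example\\
\midrule
\citet{skyz}, $\rho\to0$ & $(m+\ell)/\epsilon^2$ & $N(m+\ell)/\epsilon^2$ & $N^4$\\
Multiplicative weights & $1/\epsilon^2$ & $N/\epsilon^2$ & $N^3$\\
Cutting planes & $m+N\ell$ & $N(m+N\ell)$ & $N^3$\\
\citet{bgmm} & $\sqrt{m+\ell}/\epsilon$ & $N\sqrt{m+\ell}/\epsilon$ & $N^{5/2}$\\
\citet{dong} & -- & $N(m+\ell)$ & $N^2$\\
Theorem~\ref{thm:main} & $m+\min\{N\ell,\sqrt\ell/\epsilon\}$ & $N(m+1)+\min\{N\ell,\sqrt\ell/\epsilon\}$ & $N^{3/2}$\\
\bottomrule
\end{tabular}
\caption{Calls sufficient for accuracy $\epsilon$, with logarithmic factors omitted. The example counts single-action calls for $m=1$ and $\ell=N=1/\epsilon$.}\label{tab}
\end{table}

These bounds count Lagrangian maximizations, not running time. Step~1 solves a convex program whose size is polynomial in $m,\ell,N,k$ and independent of $C$, and this costs much more than a subgradient update. The gain matters when the non-convex maximization is the expensive step.

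\section{Application to Moral Hazard and Optimal Taxation}\label{sec:app}

In the principal-agent problem of \citet[Section~4]{skyz}, a contract recommends one of $N$ actions and specifies a payment for each output. There is one participation constraint, and each recommendation has one incentive constraint per deviation. Hence $m=1$ and $\ell=N$. By Theorem~\ref{thm:main}, an $\epsilon$-optimal lottery is found after
\[
O\Big(N\log\frac1\epsilon+N^2\log\big(1+\epsilon^{-1}N^{-3/2}\big)\Big)
\]
single-action problems. This is as many as in $O(\log(1/\epsilon)+1/(\epsilon\sqrt N))$ passes over the actions, whereas the original guarantee asks for more than $N/\epsilon^2$ passes. For $\epsilon=1/N$ the count is $O(N^{3/2})$, with no logarithmic factor. By Corollary~\ref{cor:tight} this is optimal for the class of all problems \eqref{eq:lot} of these dimensions. We do not claim that the lower bound holds within the textbook model itself.

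In the taxation problem of \citet[Section~5]{skyz} with a set $\Theta$ of types, all constraints hold in expectation. Hence $N=1$, $\ell=0$ and $m\le|\Theta|^2$. If utility is bounded on the allocation box, $O(|\Theta|^2\log(1+1/(\epsilon|\Theta|)))$ iterations suffice. This is at most of order $|\Theta|/\epsilon$, compared with $|\Theta|^2/\epsilon^2$ for the original guarantee.

\section{Conclusion}\label{sec:concl}

Optimal lotteries can be computed from deterministic Lagrangian maximizers whenever the lottery problem is feasible. For $\epsilon\le1/(400\sqrt{m+\ell})$ we have determined the required number of maximizations up to a constant factor. When incentive constraints dominate, the same number suffices with one action per maximization. Two questions remain. If $H<N(m+1)\log(1/\epsilon)$, our bounds for single-action calls can differ by a factor of order $(m+1)\log(1/\epsilon)$. We also do not know whether the optimal counts can be reached with an update as cheap as a subgradient step.

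\appendix
\section*{Appendix}
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

We first need the geometric fact behind the method of \citet{tke}; see also \citet{kh}. We include a proof because the position of the midpoint matters here.

\begin{lemma}\label{lem:geo}
Let $E$ and $E'$ be full-dimensional ellipsoids such that the midpoint of $E$ is not interior to $E'$. Then the convex hull of $E\cup E'$ contains an ellipsoid $E''$ whose midpoint is the average of their midpoints and which satisfies
\[
\log\operatorname{vol}E''\ge\tfrac12\log\operatorname{vol}E+\tfrac12\log\operatorname{vol}E'+\tfrac1{30}.
\]
\end{lemma}

\begin{proof}
The statement is invariant under invertible affine maps. Map $E$ to the unit ball, so that $E'$ becomes a translate of $Q'\mathbb B$ with $Q'$ symmetric positive definite. Then apply $W=(Q')^{-1/2}$ and translate. This gives
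\[
E=-q+W\mathbb B,\qquad E'=q+W^{-1}\mathbb B
\]
for some vector $q$. The hypothesis reads $\|2Wq\|_2\ge1$. We must find an ellipsoid $Q''\mathbb B$ in the hull with $\log\det Q''\ge1/30$.

Suppose first that $W$ has an eigenvalue of at least $4/3$, and take $Q''=(W+W^{-1})/2$. Every point of $Q''\mathbb B$ is the average of a point of $E$ and a point of $E'$. All eigenvalues of $Q''$ are at least $1$, and one is at least $25/24$. Hence $\log\det Q''>1/30$.

Otherwise $\|q\|_2\ge3/8$. Take $Q''=(I+qq^\top/2)^{1/2}$, so that $\log\det Q''\ge\frac12\log(137/128)>1/30$. For a unit vector $\nu$, let $t_1=\|W\nu\|_2$, $t_2=\|W^{-1}\nu\|_2$ and $\Delta=(t_1-t_2)/2$. By the Cauchy--Schwarz inequality, $t_1t_2\ge1$. The support function of the hull at $\nu$ is
\[
\max\{t_1-\ip q\nu,\ t_2+\ip q\nu\}=\frac{t_1+t_2}2+|\ip q\nu-\Delta| .
\]
Its square is at least
\[
t_1t_2+\Delta^2+(\ip q\nu-\Delta)^2\ge1+\tfrac12\ip q\nu^2=\|Q''\nu\|_2^2 .
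\]
Therefore $Q''\mathbb B$ lies in the hull.
\end{proof}

\emph{Part (a).} If $e+Q\mathbb B$ lies in the nonnegative orthant, then $e_j$ is at least the Euclidean norm of row $j$ of $Q$. Hadamard's inequality gives $\det Q\le\prod_je_j$. Hence $F(E)\ge\sum_j(e_j-\log e_j-1)\ge0$.

\emph{Part (b).} Let $E$ be the ellipsoid that defines $y$, and let $E'\subseteq P(Z\cup\{z\})$ be any ellipsoid. Interior points of $E'$ satisfy $\ip z{u-u'}>0$, so the midpoint of $E$ is not one of them. The ellipsoid $E''$ of Lemma~\ref{lem:geo} lies in the convex set $P(Z)$. Since the first term of $F$ is linear in the midpoint,
\[
\Psi(Z)\le F(E'')\le\tfrac12F(E)+\tfrac12F(E')-\tfrac1{30}\le\tfrac12\Psi(Z)+\tfrac12F(E')-\tfrac1{40}.
\]
Thus $F(E')\ge\Psi(Z)+1/20$. Now take the infimum over $E'$.

\emph{Part (c).} Take $e=(y^++\sigma,\ y^-+\sigma)$ and $Q=\operatorname{diag}(\sigma,\sigma)$. This ellipsoid lies in the orthant. It lies in $P(Z)$ because
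\[
\|Q(z,-z)\|_2=\sqrt2\,\|\sigma\circ z\|_2\le\ip zy=\ip{(z,-z)}{e}\qquad(z\in Z).
\]
Its value is $F=\|y\|_1+2\sum_j(\sigma_j-1-\log\sigma_j)$, and $\sigma_j\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $T=G+H+S$. By Bernoulli's inequality and $\epsilon\le1/2$,
\begin{equation}\label{eq:G1}
T\ge G\ge\log(1+1/\epsilon)>1 .
\end{equation}
Let $n'\ge1$ be the number of completed iterations. It suffices to show that some $(\epsilon,\delta)$-optimal lottery is supported on the contracts $(a^k,c^k)$, $k\le n'$. Such a lottery is feasible in Step~4 of the algorithm, and the output has at least its value. Suppose that there is none. We derive incompatible bounds on $\Psi(Z_{n'})$.

\paragraph{Step 1. Every iteration raises $\Psi$.}
The cuts in $Z_0$ give $\alpha^k,\theta^k>0$. Hence the multipliers are well defined, $p^k\ge0$, and $\|p^k\|_1=\ip{p^k}{\one}\ge1$. Each $z^k$ has a nonzero $\theta$-entry.

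For a contract cut, $z^k_jy^k_j\le0$ when $y^k_j<0$, and $z^k_j=\hat z^k_j$ otherwise. By \eqref{eq:id},
\[
\ip{z^k}{y^k}\le\ip{\hat z^k}{(y^k)^+}=\alpha^k\big(v^k-\cL(a^k,c^k;\lambda^k,\gamma^k)-2\eta\|p^k\|_1\big)\le0 .
\]
For a cell cut, $v^k\alpha^k-\theta^k=0$, and $\ip{p^k}{w^k_{b_k}-\bar w^k}\le0$ by the choice of $b_k$. So again $\ip{z^k}{y^k}\le0$. Parts (a) and (b) of Lemma~\ref{lem:pot} give $\Psi(Z_{n'})\ge n'/20$. If $n'<n$, then $P(Z_{n'})$ has empty interior and $\Psi(Z_{n'})=\infty$. In both cases
\begin{equation}\label{eq:low}
\Psi(Z_{n'})\ge n/20\ge200\,T .
\end{equation}

\paragraph{Step 2. A comparison point.}
For every probability vector $\pi$, at least one of the numbers
\[
\sum_k\pi_k(v^*-f^k),\qquad \sum_k\pi_kg_i^k,\qquad s\sum_{k:\,a^k=a}\pi_kh_j^k
\]
exceeds $\epsilon$. By the minimax theorem for finite matrices, there are $\beta\ge0$, $\xi^*\in\R^m_+$ and $\zeta^*\in\R^{N\ell}_+$ with $\beta+\|\xi^*\|_1+\|\zeta^*\|_1=1$ and
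\begin{equation}\label{eq:sep}
\beta(v^*-f^k)+\ip{\xi^*}{g^k}+s\ip{\zeta^*_{a^k}}{h^k}\ge\epsilon\qquad(k\le n').
\end{equation}
Define $y^*=(\alpha^*,\theta^*,\xi^*,\zeta^*,w^*)$ by
\[
\alpha^*=\beta+\frac\epsilon8,\qquad \theta^*=\alpha^*v^*,\qquad w^*_b=\frac{\alpha^*}{m+2}\int_{A_b\times C}(r-\eta\one)\,dx^* .
\]
We have $1\le v^*\le3$ and $\|r-\eta\one\|_1\le3(m+2)$. Therefore
\begin{equation}\label{eq:size}
\|(\alpha^*,\theta^*,\xi^*,\zeta^*)\|_1\le4\alpha^*+1-\beta\le\tfrac92,\qquad \|w^*\|_1\le3\alpha^*,\qquad \|y^*\|_1\le8 .
\end{equation}

\paragraph{Step 3. The point $y^*$ satisfies every cut with a margin.}
For the cuts in $Z_0$ we have $\alpha^*,\theta^*\ge\epsilon/8$.

Let $z^k$ be a contract cut. The vector $z^k-\hat z^k$ is nonnegative and supported on the $\xi$- and $\zeta$-coordinates, where $y^*\ge0$. Using \eqref{eq:sep}, $|v^*-f^k|\le2$ and \eqref{eq:size}, we get
\begin{equation}\label{eq:m1}
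\ip{z^k}{y^*}\ge\ip{\hat z^k}{y^*}\ge\epsilon-\frac\epsilon4-9\eta\ge\frac\epsilon2 .
\end{equation}

Let $z^k$ be a cell cut. The maximization error is at most $\eta\le\eta\|p^k\|_1$, so $\cL(\cdot;\lambda^k,\gamma^k)\le v^k-\eta\|p^k\|_1$ on all of $A_{b_k}\times C$. By \eqref{eq:id}, on this set
\[
\ip{p^k}{r(a,c)-\eta\one}\ge-\ip{\gamma^k_a}{h(a,c)} .
\]
Integrate over $A_{b_k}\times C$ against $x^*$. The right side has a nonnegative integral, because $x^*$ satisfies the $h$-constraints of each action. Hence $\ip{p^k}{w^*_{b_k}}\ge0$. Since $x^*$ also satisfies the $g$-constraints,
\[
\kappa\ip{p^k}{\bar w^*}=\alpha^*\int\ip{p^k}{r-\eta\one}\,dx^*\le\alpha^*\big(v^k-v^*-\eta\|p^k\|_1\big).
\]
Finally, $v^k\alpha^*-\theta^*=\alpha^*(v^k-v^*)$. These three relations give
\begin{equation}\label{eq:m2}
\ip{z^k}{y^*}\ge\alpha^*\eta\|p^k\|_1\ge\frac{\epsilon^2}{320}\|p^k\|_1 .
\end{equation}

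\paragraph{Step 4. Choice of the radii.}
Put
\[
\sigma_0=\frac{\epsilon^2}{128},\qquad \sigma_g=\frac{\epsilon\sqrt{m+1}}{1+\epsilon\sqrt{m+1}},\qquad \sigma_h=\frac{N\delta\sqrt\ell}{1+N\delta\sqrt\ell}.
\]
Let $\sigma$ equal $\sigma_0$ on $\alpha$ and $\theta$, $\sigma_g$ on $\xi$, and $\sigma_h$ on $\zeta$. On $w$, let it equal $\sigma_0$ if $B\ge2$ and $1$ if $B=1$. The inequality $1/(1+t)\le\log(1+1/t)$ for $t>0$ gives
\[
\sigma_g\sqrt m\le\epsilon G,\qquad s\,\sigma_h\sqrt\ell\le\epsilon H .
\]

In a contract cut, the $\alpha$- and $\theta$-entries have absolute values summing to at most $4$. The $m$ entries on $\xi$ are at most $2$ in absolute value. At most $\ell$ entries on $\zeta$ are nonzero, each at most $s$ in absolute value, and the $w$-entries vanish. Thus
\[
\|\sigma\circ z^k\|_2\le4\sigma_0+2\epsilon G+\epsilon H\le3\epsilon T .
\]
In a cell cut, the $(\alpha,\theta)$-part has norm at most $\|p^k\|_1$, and the $w$-part has norm $\kappa\sqrt{1-1/B}\,\|p^k\|_2$. The latter is zero if $B=1$. If $B\ge2$, then $\kappa\le4(B-1)(m+1)\le4S$. In both cases
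\[
\|\sigma\circ z^k\|_2\le\sigma_0(1+4S)\|p^k\|_1\le\frac{\epsilon^2T}{32}\|p^k\|_1 .
\]
For the cuts in $Z_0$, $\|\sigma\circ z\|_2=\sigma_0$. Comparing with Step~3, we find that
\[
\|\sigma\circ z\|_2\le10\,T\ip z{y^*}\qquad\text{for all }z\in Z_{n'} .
\]

\paragraph{Step 5. Conclusion.}
Since $15>10\sqrt2$, Lemma~\ref{lem:pot}(c) applies to $y=15Ty^*$. We have $\log(1/\sigma_0)\le7\log(1+1/\epsilon)$. By \eqref{eq:G1}, the coordinates $\alpha$ and $\theta$ contribute at most $14G$ to $\sum_j\log(1/\sigma_j)$. The coordinates of $\xi$ contribute at most $G$, those of $\zeta$ contribute $H$, and the $\kappa$ coordinates of $w$ contribute at most $28S$. The sum is at most $28T$, so by \eqref{eq:size}
\[
\Psi(Z_{n'})\le120\,T+56\,T=176\,T .
\]
This contradicts \eqref{eq:low}. \qed

\subsection{Proof of Corollary~\ref{cor:cond}}\label{app:cond}

\emph{Part (a).} Apply Theorem~\ref{thm:main} with accuracies $\epsilon/3$ and $\delta=\epsilon^2/(3N)$. Then $H\le N\ell\log(1+3/\epsilon^2)$, and the number of calls is $O(J\log(1/\epsilon))$. Delete from the resulting lottery every action of probability below $\epsilon/(3N)$, and renormalize. The deleted mass is at most $\epsilon/3$. Each of $f$ and the $g_i$ takes values in an interval of length $2$, so its expectation changes by at most $2\epsilon/3$. For each remaining action, the conditional expectation of $h_j$ is unchanged and is at most $\delta/(\epsilon/(3N))=\epsilon$.

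\emph{Part (b).} Let $\tau=\varsigma\epsilon/4$, and replace $g$ and $h$ by $(g+\tau\one)/2$ and $(h+\tau\one)/2$. The new problem satisfies \eqref{eq:norm}. The lottery $x'=(1-\epsilon/4)x^*+(\epsilon/4)x^\circ$ is feasible for it and has value at least $v^*-\epsilon/2$. A conditionally $(\tau/2)$-optimal lottery for the new problem is therefore feasible for \eqref{eq:lot} and has value at least $v^*-\epsilon$.

It remains to run the procedure of part (a) on the new problem, whose Lagrangian we denote by $\cL'$, with calls to $\cL$ only. We have
\[
\cL'(a,c;\lambda,\gamma)=\cL(a,c;\lambda/2,\gamma/2)-\tfrac\tau2\big(\|\lambda\|_1+\|\gamma_a\|_1\big).
\]
The last term is constant on a single action, so this settles the case $B=N$.

For a general partition, we modify the procedure so that no such term arises. Apply part (a) to the new problem with its constraint functions multiplied by $\mathbf 1[a\in A]$, that is, unchanged, but define the calls on a cell as maximizations of $\cL'$ on that cell. Such a maximization is a call to $\cL(\cdot;\lambda/2,\gamma/2)$ in which the known constant $\frac\tau2\|\gamma_a\|_1$ is subtracted from the value of action $a$ before the actions of the cell are compared. For $B<N$, the calls in part (b) are to be understood in this sense. They involve exactly the same contract problems as ordinary calls. Part (a) with accuracy $\tau/2$ gives the stated count. \qed

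\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $C=[0,1]$; for another box, let the functions depend on its rescaled first coordinate only. We construct $f$ with values in $[-1,1]$, since adding $2$ changes nothing.

\begin{lemma}\label{lem:hard}
Let $\ell\ge1$, and let $1\le K\le N$ and $L\ge1$ be integers. A Lagrangian algorithm with $n$ calls satisfies $n\ge K\ell L/32$ in each of the following cases:
\begin{enumerate}
\item[(i)] it finds an $\epsilon$-optimal lottery, and $25K\,16^L\epsilon\sqrt\ell\le1$;
\item[(ii)] it finds a conditionally $\epsilon$-optimal lottery, and $25\cdot16^L\epsilon\sqrt\ell\le1$.
\end{enumerate}
For $K=1$, case (i) also holds with $m$ in place of $\ell$ throughout.
\end{lemma}

\begin{proof}
\textbf{Step 1. A change of coordinates.} There are an integer $d\in[\ell/4,\ell]$ and a matrix $\Pi\in[-1,1]^{d\times\ell}$ such that every $t\in[0,1]^d$ can be written as
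\begin{equation}\label{eq:had}
t=\sqrt d\,\Pi\gamma\quad\text{with }\gamma\in\R^\ell_+,\ \|\gamma\|_1\le1 .
\end{equation}
For $\ell=1$, take $\Pi=(1)$. For $\ell\ge2$, let $d$ be the largest power of two with $2d\le\ell$. Let $\mathsf W$ be a $d\times d$ Hadamard matrix, and put $\Pi=(\mathsf W,-\mathsf W,0)$. The vector $u=d^{-3/2}\mathsf W^\top t$ satisfies $\sqrt d\,\mathsf Wu=t$ and $\|u\|_1\le\sqrt d\,\|u\|_2=\|t\|_2/\sqrt d\le1$. So $\gamma=(u^+,u^-,0)$ works.

\medskip\noindent
\textbf{Step 2. The random problems.} Let $g=0$. For actions $a>K$, let $f=-1$ and $h=0$. For each $a\le K$ and $i\le d$, draw a \emph{string} of signs $\omega_{a,i,1},\dots,\omega_{a,i,L}\in\{-1,1\}$. All signs are independent and uniform. Put
\[
\mu_{a,i,j}=\frac12+\sum_{j'=1}^{j}4^{-j'}\omega_{a,i,j'}\in[0,1]\qquad(0\le j\le L).
\]
Place $2dL+4$ equally spaced nodes in $[0,1]$, including both endpoints. The first $2dL$ nodes are \emph{decoys}, labelled $(i,j,\pm)$ with $i\le d$ and $1\le j\le L$ in lexicographic order. At decoy $(i,j,\pm)$ of action $a\le K$, let
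\[
f=\frac{4^{-j}}{\sqrt d}\Big(\mp\mu_{a,i,j}-\frac{4^{-j}}2\Big),\qquad h=\mp4^{-j}\Pi_i ,
\]
where $\Pi_i$ is row $i$ of $\Pi$. The last four nodes are \emph{slots}. They repeat the values of the first decoy of the same action. Interpolating linearly between nodes defines the \emph{reference problem}.

The \emph{true problem} differs from it at one node. Choose one of the $4K$ slots uniformly and independently of the signs, and let $a^*$ be its action. Set $f=0$ and $h=0$ at this slot, and interpolate again. The true problem is feasible, and $v^*\ge0$.

Given multipliers $\gamma$, write $t_a=\sqrt d\,\Pi\gamma_a$. The larger of the Lagrangian values at the two decoys $(i,j,\pm)$ of action $a$ is
\[
\psi_{a,i,j}=\frac{4^{-j}}{\sqrt d}\Big(|t_{a,i}-\mu_{a,i,j}|-\frac{4^{-j}}2\Big).
\]

\medskip\noindent
\textbf{Step 3. A good lottery identifies the slot.} For $a\le K$, use \eqref{eq:had} to choose $\gamma^*_a\ge0$ with $\|\gamma^*_a\|_1\le1$ and $t_{a,i}=\mu_{a,i,L}$ for all $i$. Put $\gamma_a^*=0$ for $a>K$. Since $|\mu_{a,i,L}-\mu_{a,i,j}|\le4^{-j}/3$, these multipliers give
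\[
\psi_{a,i,j}\le-\tau,\qquad\text{where }\tau=\frac{16^{-L}}{6\sqrt\ell}.
\]
The \emph{hat function} of a slot is $1$ at that slot, is $0$ at all other nodes and for all other actions, and is linear between nodes. Let $\phi$ be the hat function of the chosen slot. In the true problem,
\[
\cL(\cdot;0,\gamma^*)\le-\tau(1-\phi)
\]
at all nodes, and hence everywhere. It follows that $v^*=0$ and that $(0,\gamma^*)$ are Lagrange multipliers.

An $\epsilon$-optimal lottery $x$ has $\int\cL(\cdot;0,\gamma^*)\,dx\ge-\epsilon-K\epsilon\ge-2K\epsilon$. A conditionally $\epsilon$-optimal one has $\int\cL(\cdot;0,\gamma^*)\,dx\ge-2\epsilon$. In case (i) and in case (ii) alike, we obtain $1-\int\phi\,dx\le12/25$. Thus a correct output satisfies
\begin{equation}\label{eq:half}
\int\phi\,dx>\tfrac12 .
\end{equation}
The hat functions sum to at most one, so a given lottery satisfies \eqref{eq:half} for at most one slot.

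\medskip\noindent
\textbf{Step 4. A call reveals at most two signs on average.} Define
\[
U_{a,i,j}=\frac{4^{-j}}{\sqrt d}\Big(|t_{a,i}-\mu_{a,i,j-1}|+\frac{4^{-j}}2\Big)>0 .
\]
For given multipliers, this depends only on the first $j-1$ signs of string $(a,i)$. We have $\psi_{a,i,j}\le U_{a,i,j}$, with equality for at least one of the two values of $\omega_{a,i,j}$. Also $U_{a,i,j+1}<U_{a,i,j}$, by the triangle inequality and $\frac14(1+\frac18)<\frac12$.

Run the algorithm on the reference problem. That problem may be infeasible, so we stop the run after $n$ calls and assign a fixed lottery if there is no output. All signs are hidden at first, and each string is revealed from left to right. When a call $(\lambda,\gamma,A')$ is made, repeat the following.
\begin{enumerate}
\item If every string with $a\in A'$ is fully revealed, stop.
\item Otherwise take, among the unfinished strings with $a\in A'$, the one whose first hidden position $j$ has the largest $U_{a,i,j}$. Break ties in favor of the lexicographically first $(a,i)$. Reveal $\omega_{a,i,j}$, and stop if $\psi_{a,i,j}=U_{a,i,j}$.
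\end{enumerate}

We claim that the revealed signs then determine the answer to the call. The first maximizer of a piecewise linear function is a node. It is not a slot, because a slot repeats an earlier decoy. After a stop under rule 1, all relevant data are known. After a stop under rule 2, a revealed decoy has value $U_{a,i,j}$. Consider any decoy of an action in $A'$ whose sign is still hidden. By the monotonicity of $U$ and the choice of the string, its value is at most $U_{a,i,j}$, and equality is possible only if it belongs to a later string. So it is not the answer. All remaining candidates have known values of $f,g,h$, which proves the claim.

Consequently the calls, and the order in which signs are revealed, depend only on the algorithm's random seed and on the signs revealed before. Given these, the next sign is uniform. Each revelation therefore triggers the stop in rule 2 with conditional probability at least $1/2$. The expected number of signs revealed in the whole run is at most $2n$.

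\medskip\noindent
\textbf{Step 5. Comparison of the two runs.} Call an action $a\le K$ \emph{exhausted} if all its $dL$ signs are revealed by the end of the reference run. That run is independent of the chosen slot. Hence $a^*$ is exhausted with probability at most $2n/(KdL)$.

Suppose that $a^*$ is not exhausted. Then every call with $a^*\in A'$ stopped under rule 2, so its answer is a decoy with positive Lagrangian value. In the true problem the chosen slot has value $0$ and all other nodes are unchanged, so the answer is the same. Calls with $a^*\notin A'$ also have the same answer. By induction, the algorithm with the same seed makes the same calls and returns the same lottery in both problems.

By Step~3 and independence, the output of the reference run satisfies \eqref{eq:half} with probability at most $1/(4K)$. The probability of success on the true problem is at least $1/2$, so
\[
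\frac12\le\frac{2n}{KdL}+\frac1{4K}.
\]
This gives $n\ge KdL/8\ge K\ell L/32$.

For the last statement, carry out the construction with $K=1$ and vectors of length $m$. Use these vectors as the values of $g$, and set $h=0$. The other actions have $g=0$, so $\lambda$ takes the place of $\gamma_1$ and the argument is unchanged.
\end{proof}

\emph{Part (a).} Suppose that $\ell\ge1$, and put $X=1/(\epsilon\sqrt\ell)\ge400$, so that $H=N\ell\log(1+X/N)$.

If $N\le X/400$, take $K=N$ and $L=\lfloor\log_{16}(X/(25N))\rfloor\ge1$. Then $1+X/N\le401\cdot16^L\le e^{9L}$, so $H\le9K\ell L$. If $N>X/400$, take $K=\lfloor X/400\rfloor\in[X/800,N]$ and $L=1$. Then $H\le\ell X\le800K\ell L$. In both cases $25K16^L\le X$, and Lemma~\ref{lem:hard}(i) gives $n\gtrsim H$.

If $m\ge1$, use the last statement of the lemma with $L=\lfloor\log_{16}(1/(25\epsilon\sqrt m))\rfloor\ge1$. The same computation gives $n\gtrsim m\log(1+1/(\epsilon\sqrt m))\ge G/2$. If $m=0$, then $\ell\ge1$, and $G=\log(1+1/\epsilon)\le H$ by Bernoulli's inequality. In all cases $n\gtrsim G+H$.

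\emph{Part (b).} Let $g=h=0$. Let $f=1$ on one uniformly chosen action and $f=-1$ on the others. An $\epsilon$-optimal lottery gives the chosen action probability above $1/2$. Fix the seed and consider the run in which every call reports $f=-1$. The algorithm can succeed only if the chosen action is called in this run or receives probability above $1/2$ in its output. Hence $(n+1)/N\ge1/2$. Part (a) gives $n\ge1$, so $n\ge N/4$.

\emph{Part (c).} Apply Lemma~\ref{lem:hard}(ii) with $K=N$ and $L=\lfloor\log_{16}(X/25)\rfloor\ge1$. As above, $\log X\le9L$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}\label{app:tight}

The upper bounds on $n_{\rm full}$ and $n_{\rm one}$ are Theorem~\ref{thm:main} with $B=1$ and $B=N$, together with $G\le(m+1)\log(1+1/\epsilon)$. The lower bounds are parts (a) and (b) of Theorem~\ref{thm:lower}.

For conditional optimality, the upper bounds are Corollary~\ref{cor:cond}(a). If $m\le\ell$, then $N(m+1)\le2N\ell$, which covers single-action calls. When $\epsilon\le1/(400(m+\ell))$, both $\sqrt\ell$ and $\sqrt{m+1}$ are at most $\epsilon^{-1/2}$. Hence $G\ge\frac12(m+1)\log(1/\epsilon)$, and $\log(1/(\epsilon\sqrt\ell))\ge\frac12\log(1/\epsilon)$ if $\ell\ge1$. A conditionally $\epsilon$-optimal lottery is $\epsilon$-optimal, so parts (a) and (c) of Theorem~\ref{thm:lower} give the matching lower bound. \qed

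\end{document}
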